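# Convex Substitutes for Steepest Descent in Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributed optimal control of the obstacle problem for the Laplacian in two and three dimensions, without control constraints. When strict complementarity fails, the problem defining the $L^2$-steepest descent direction is in general nonconvex. We replace it by two convex quadratic programs and determine how much descent is lost. If the steepest slope is $s$, then one of the two programs yields a direction with slope at least $c\,s^{3/2}/\log(2+1/s)$. The constant depends only on the dimension, the diameter of the domain, and upper bounds for $s$ and the tracking residual. Nothing is assumed about the active or biactive set. An example shows that the exponent $3/2$ cannot be improved for these two programs. The proof uses the two-phase monotonicity formula of Caffarelli, Jerison and Kenig.

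**Key words.** elliptic MPEC, obstacle problem, implicit programming, steepest descent, B-stationarity, monotonicity formula

**AMS subject classifications.** 49J52, 49K21, 49M05, 90C33, 35R35

## 1 Introduction

A descent method for a mathematical program with equilibrium constraints (MPEC) needs a search direction at every iterate, including those at which the reduced objective has a kink. We ask how good such a direction can be guaranteed to be when it is computed by convex programming.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be any bounded open set. Fix $\alpha>0$ and $f,y_d\in L^2(\Omega)$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The model problem is

$$
\begin{aligned}
&\min\ \mathcal J(u):=\tfrac12\|S(u)-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{over }u\in L^2(\Omega),\\
&\text{where }S(u):=\operatorname{argmin}\{\tfrac12\|\nabla v\|^2-(u+f,v)\mid v\in H^1_0(\Omega),\ v\ge0\}.
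\end{aligned}\tag{1}
$$

Hintermüller and Surowiec [13] base their bundle-free method on the regularized auxiliary problem (RAP). In the $L^2$-metric it reads

$$\min\ \tfrac12\|h\|^2+\mathcal J'(u;h)\quad\text{over }h\in L^2(\Omega).\tag{2}$$

Its solutions are the steepest descent directions. By homogeneity, their norm is the slope

$$s(u):=\sup\{-\mathcal J'(u;h)\mid\|h\|\le1\},$$

which vanishes exactly at B-stationary points. Three difficulties arise in the presence of a biactive set:

- The RAP is itself an MPEC, and it is regarded as intractable in [13].
- The direction used there instead comes from a single adjoint equation. It is justified under hypotheses on the active set and on the sign of a penalized derivative [13, (18), (23)]. Without them it may point uphill; see Example 4.1.
- Active sets change along the iteration and need not be regular. Estimates that depend on their shape are therefore of little use.

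We propose two convex quadratic programs with solutions $h_1,h_2$ satisfying $\mathcal J'(u;h_i)\le-\|h_i\|^2$. Put $g:=S(u)-y_d$, $\sigma:=\max_i\|h_i\|$ and $\delta:=\|h_1-h_2\|\le2\sigma$. Our main result, Theorem 3.5, gives

$$\sigma\ \le\ s(u)\ \le\ \sigma+C\,\|g\|^{1/3}\Big(\delta\,\log\big(2+\|g\|/\delta\big)\Big)^{2/3},\tag{3}$$

where $C$ depends only on $n$ and $\operatorname{diam}\Omega$. The two programs thus enclose the optimal value $-s(u)^2/2$ of the RAP, uniformly over all active sets. Theorem 4.2 shows that $2/3$ cannot be replaced by a larger exponent, even for smooth data on a ball.

The closest earlier result is the equivalence of B-stationarity and strong stationarity. It goes back to Mignot [14] and Mignot and Puel [15]; see [16] for an extension to state constraints. That equivalence is essentially the case $\sigma=0$ of (3). Its proof splits a direction into two parts that lie only in $H^{-1}(\Omega)$ and appeals to density, so it gives no estimate for the $L^2$-slope. We know of no earlier quantitative version that is uniform in the active set. The trust-region method [6] and the bundle method [12] aim at Clarke-type stationarity and do not bound $s(u)$.

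The two programs are assembled from known ingredients. Pointwise convexity of $S$ appears in [14] and is exploited in [7]. The two extreme linearizations of $S$ are among the generalized derivatives studied in [19, 20]. Linearizing a concave part is the basic step of DC programming [18]. For a general difference of convex functions, however, steepest descent and B-stationarity involve all active linearizations [10, 17].

To show that two linearizations suffice quantitatively, we bound the error by an integral against the minimum of two harmonic measures belonging to disjoint sets. Such a minimum grows at most like surface measure. This principle is familiar in potential theory [3, 2], where in higher dimensions it is derived from the Alt–Caffarelli–Friedman formula [1].

Section 2 introduces the convex programs and the resulting algorithm. Section 3 proves (3), and Section 4 contains the examples. Potential-theoretic tools are collected in the appendix.

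## 2 Two Convex Auxiliary Problems and a Descent Algorithm

Functions on $\Omega$ are extended by zero, Sobolev functions are identified with their quasi-continuous representatives, and $v=v^+-v^-$. We write $A=-\Delta:H^1_0(\Omega)\to H^{-1}(\Omega)$ and otherwise reserve $\Delta$ for the distributional Laplacian on $\mathbb R^n$. Outside Section 4, $C$ denotes constants depending only on $n$ and $\operatorname{diam}\Omega$.

Fix $u$, and let $y=S(u)$ and $g=y-y_d$. Let $\mathcal A=\{y=0\}$ be the active set. Let $\mathcal A_s\subset\mathcal A$ be the strongly active set, that is, the fine support of the multiplier $Ay-u-f$. Define

$$V_1:=\{v\in H^1_0(\Omega)\mid v=0\text{ q.e. on }\mathcal A\},\qquad V_2:=\{v\in H^1_0(\Omega)\mid v=0\text{ q.e. on }\mathcal A_s\}.$$

The critical cone is

$$\mathcal K=\{v\in V_2\mid v\ge0\text{ q.e. on }\mathcal A\}=\{v\in V_2\mid v^-\in V_1\}.$$

It contains $V_1$ and all nonnegative elements of $V_2$. For $h\in H^{-1}(\Omega)$, the derivative $d=d(h):=S'(u;h)$ is the unique solution of

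$$d\in\mathcal K,\qquad\langle Ad-h,v\rangle\ge0\quad\forall v\in\mathcal K,\qquad\langle Ad-h,d\rangle=0;\tag{4}$$

see [14] and [20, Section 2.2]. Hence $\mathcal J'(u;h)=\alpha(u,h)+(g,d(h))$ for $h\in L^2(\Omega)$.

We call a closed subspace $V\subset H^1_0(\Omega)$ *truncation stable* if $v^+$ and $\min(v^+,\zeta)$ belong to $V$ whenever $v\in V$ and $0\le\zeta\in C_c^\infty(\mathbb R^n)$. Both $V_1$ and $V_2$ have this property. For such a space and $k\in L^2(\Omega)$, define $G_Vk\in V$ and $\omega_V(k)$ by

$$\langle AG_Vk,v\rangle=(k,v)\quad\forall v\in V,\qquad\omega_V(k):=k+\Delta G_Vk.$$

Both depend linearly on $k$. If $k\ge0$, testing with $(G_Vk)^-$ gives $G_Vk\ge0$. Lemma A.1 then shows that

$$0\le G_Vk\le C\|k\|,\qquad\omega_V(k)\text{ is a nonnegative measure of mass }\|k\|_{L^1}.\tag{5}$$

**Lemma 2.1.** *For $0\le k\in L^2(\Omega)$, let*

$$\mathcal P(k):=\{q\in\mathcal K\mid\langle Aq,v\rangle\le(k,v)\ \ \forall v\in\mathcal K\}.$$

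*This set is convex and compact in $L^2(\Omega)$, it contains $G_{V_1}k$ and $G_{V_2}k$, and*

$$(k,d(h))=\max_{q\in\mathcal P(k)}(q,h)\qquad\forall h\in L^2(\Omega).\tag{6}$$

*Every $q\in\mathcal P(k)$ satisfies $\langle Aq,v\rangle=(k,v)$ for $v\in V_1$, as well as $0\le q\le C\|k\|$ and $|\Delta q|(\mathbb R^n)\le2\|k\|_{L^1}$.*

*Proof.* Let $d=d(h)$, and suppose that $w\in\mathcal K$ satisfies $\langle Aw-h,v\rangle\ge0$ on $\mathcal K$. Both $v=(d-w)^+$ and $d-v=\min(d,w)$ lie in $\mathcal K$. Thus $\langle Ad-h,v\rangle\le0\le\langle Aw-h,v\rangle$, which forces $v=0$. This comparison gives $d(h+h')\le d(h)+d(h')$.

Consequently, $h\mapsto(k,d(h))$ is continuous and sublinear on $H^{-1}(\Omega)$. It is therefore the maximum of its subgradients at zero. Let $q\in H^1_0(\Omega)$ be one of them. For $v\in\mathcal K$ we have $d(Av)=v$, so $\langle Aq,v\rangle\le(k,v)$. For $h$ in the polar cone of $\mathcal K$ we have $d(h)=0$, so $q\in\mathcal K$ by the bipolar theorem. Conversely, if $q\in\mathcal P(k)$, then (4) gives $\langle h,q\rangle\le\langle Ad(h),q\rangle\le(k,d(h))$. This proves (6).

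The choice $v=q$ shows that $\mathcal P(k)$ is bounded in $H^1_0(\Omega)$. Being closed and convex there, it is compact in $L^2(\Omega)$. Equality on $V_1$ holds because $V_1$ is a subspace of $\mathcal K$, and testing with $q^-\in V_1$ gives $q\ge0$. The remaining bounds follow from Lemma A.1.

Finally, $q=G_{V_i}k$ is a nonnegative element of $V_2$. For $v\in\mathcal K$ it satisfies $\langle Aq,v^-\rangle=(k,v^-)$ by definition and $\langle Aq,v^+\rangle\le(k,v^+)$ by (5). $\square$

The term $(g^+,d(h))$ of $\mathcal J'(u;h)$ is thus convex in $h$, while $-(g^-,d(h))$ is concave. We linearize the latter in two ways, treating the biactive set first as active and then as inactive. For $i=1,2$, put

$$\xi_i:=G_{V_i}g^-,\qquad\Phi_i(h):=(\alpha u-\xi_i,h)+(g^+,d(h)).$$

The convex auxiliary problems are

$$\min\ \tfrac12\|h\|^2+\Phi_i(h)\quad\text{over }h\in L^2(\Omega).\tag{CAP$_i$}$$

**Proposition 2.2 (Properties of the CAPs).** *Let $q_i$ be the $L^2$-projection of $\xi_i-\alpha u$ onto $\mathcal P(g^+)$, and let $p_i:=\xi_i-q_i$.*

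1. *The unique solution of* (CAP$_i$) *is $h_i=p_i-\alpha u$.*
2. *One has $\mathcal J'(u;h_i)\le\Phi_i(h_i)=-\|h_i\|^2$. In particular, $\|h_i\|\le s(u)$.*
3. *One has $-p_1\in\mathcal K$ and $\langle Ap_1+g,v\rangle=0$ for $v\in V_1$. Moreover, $\langle Ap_2+g,v\rangle\ge0$ for $v\in\mathcal K$.*
4. *The difference $r:=h_1-h_2=p_1-p_2$ lies in $V_2$, and $\|r\|_{L^\infty}+|\Delta r|(\mathbb R^n)\le C\|g\|$.*

*Proof.* The projection satisfies $(h_i,q-q_i)\le0$ for all $q\in\mathcal P(g^+)$. By (6), $\Phi_i(h)\ge-(h_i,h)$ for all $h$, with equality at $h=h_i$. This proves the first assertion. Since $\xi_i\in\mathcal P(g^-)$, (6) also gives $\mathcal J'(u;\cdot)\le\Phi_i$, which proves the second.

For the third, note that $-p_1=q_1-\xi_1\in\mathcal K+V_1=\mathcal K$. Moreover, for $v\in V_i$,

$$\langle Ap_i+g,v\rangle=(g^+,v)-\langle Aq_i,v\rangle,$$

so Lemma 2.1 applies. The fourth assertion follows from the same lemma applied to $\xi_1,\xi_2,q_1,q_2$. $\square$

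Each direction costs one linear adjoint equation and one projection onto a set defined by linear inequalities. Assertion 3 says that $p_1$ and $p_2$ each obey one of the two sign conditions of strong stationarity.

**Algorithm 1** Descent with Two Convex Auxiliary Problems

**Input:** $u_0\in L^2(\Omega)$; $\theta\in(0,\frac12]$; $\ell:=0$.

1. Compute $h_1,h_2$ at $u_\ell$, and let $h$ be the one of larger norm.
2. If $h=0$, stop.
3. Find the largest $\tau_\ell\in\{1,\frac12,\frac14,\dots\}$ with $\mathcal J(u_\ell+\tau_\ell h)\le\mathcal J(u_\ell)-\theta\tau_\ell\|h\|^2$.
4. Set $u_{\ell+1}:=u_\ell+\tau_\ell h$ and $\ell:=\ell+1$, and return to step 1.

By Proposition 2.2, the line search is finite.

## 3 Comparison with Steepest Descent

The argument has three parts. Subsection 3.1 bounds the descent missed by $h_1$ and $h_2$ by an integral against a measure associated with the interface between $\{d(h)>0\}$ and $\{d(h)<0\}$. Subsection 3.2 proves a trace inequality for this measure. Subsection 3.3 combines the two.

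### 3.1 Reduction to an Interface Measure

Fix $h\in L^2(\Omega)$, and write $d=d(h)$ and $k=|h|$.

**Lemma 3.1.** *With $r=h_1-h_2$, one has*

$$\mathcal J'(u;h)\ge-(h_1,h)+\langle Ar,d^+\rangle.$$

*Proof.* Testing (4) with $-p_1\in\mathcal K$ gives $(p_1,h)\ge\langle Ap_1,d\rangle$. Since $d^-\in V_1$ and $d^+\in\mathcal K$, Proposition 2.2 yields

$$
\begin{aligned}
\mathcal J'(u;h)+(h_1,h)&=(p_1,h)+(g,d)\ge\langle Ap_1+g,d\rangle=\langle Ap_1+g,d^+\rangle\\
&=\langle Ar,d^+\rangle+\langle Ap_2+g,d^+\rangle\ge\langle Ar,d^+\rangle.\qquad\square
\end{aligned}
$$

The last pairing cannot be estimated by the Cauchy–Schwarz inequality in $L^2$, because $\Delta d^+$ has a singular part. To describe it, let $V_\pm$ be the closure in $H^1_0(\Omega)$ of

$$\{v\in H^1_0(\Omega)\mid|v|\le t\,d^\pm\text{ for some }t>0\}.$$

These spaces are truncation stable, since truncations are continuous in $H^1_0(\Omega)$ and do not increase $|v|$. Elements of $V_\pm$ vanish almost everywhere outside $\{\pm d>0\}$. We abbreviate $\omega_\pm:=\omega_{V_\pm}$ and define

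$$\nu:=\omega_+(k)\wedge\omega_-(k),$$

the largest measure dominated by both.

**Proposition 3.2 (Domination by Both Phases).** *For every $r\in V_2$,*

$$-\langle Ar,d^+\rangle\le\int|r|\,d\nu+(|r|,k).$$

*Proof.* If $|v|\le td^+$, then $d\pm v/t\in\mathcal K$. If $|v|\le td^-$, then $v\in V_1$. In both cases (4) gives $\langle Ad-h,v\rangle=0$. The gradient of $v$ vanishes almost everywhere on $\{d\le0\}$ in the first case and on $\{d\ge0\}$ in the second. By density, $d^\pm=G_{V_\pm}(\pm h)$, and so

$$\Delta d^+=\omega_+(h)-h,\qquad\Delta d^-=\omega_-(-h)+h.$$

By Lemma A.1, $\vartheta:=\Delta d^++k$ is a nonnegative measure. Linearity and (5) give

$$\vartheta\le\omega_+(k)+2k.$$

Now let $0\le v\in V_2$. Then $\langle\Delta d,v\rangle\le-(h,v)$ by (4), and hence

$$\langle\vartheta,v\rangle=\langle\Delta d+\Delta d^-+k,v\rangle\le\langle\omega_-(k)+k,v\rangle.$$

Take $v=\zeta r^+$ with arbitrary $0\le\zeta\in C_c^\infty(\mathbb R^n)$. It follows that $r^+\vartheta\le r^+(\omega_-(k)+k)$ as measures. The two upper bounds together give $r^+\vartheta\le r^+(\nu+2k)$. Therefore

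$$-\langle Ar,d^+\rangle=\int r\,d\vartheta-(r,k)\le\int r^+\,d\nu+(2r^+-r,k).$$

Since $2r^+-r=|r|$, this proves the claim. $\square$

### 3.2 A Trace Inequality for the Interface Measure

Either of $\omega_\pm(k)$ may concentrate on very small sets. The next lemma shows that, for a bounded source, they cannot do so in the same place.

**Lemma 3.3.** *Let $\Lambda\ge1$, and let $\kappa\in L^2(\Omega)$ satisfy $0\le\kappa\le\Lambda$ and $\|\kappa\|\le1$. Then, for all $x\in\mathbb R^n$ and $t>0$,*

$$\min_\pm\ \omega_\pm(\kappa)(B_t(x))\le C\Lambda^{1/2}t^{n-1}.$$

*Proof.* Let $w_\pm=G_{V_\pm}\kappa$ and $R=\Lambda^{-1/2}$. By (5), the rescaled functions $v_\pm=w_\pm(x+R\,\cdot)$ satisfy $0\le v_\pm\le C$, $\Delta v_\pm\ge-1$ and $v_+v_-=0$. Choose $\zeta\in C_c^\infty(B_{2t}(x))$ with $0\le\zeta\le1$, $\zeta=1$ on $B_t(x)$, $|\nabla\zeta|\le C/t$ and $|\Delta\zeta|\le C/t^2$.

Suppose first that $t<R/4$. Apply Lemma A.2 with radius $2t/R$ and scale back. For one of the two signs we obtain

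$$\int_{B_{2t}(x)}|\nabla w_\pm|^2\le C\Lambda t^n.$$

For that sign,

$$\omega_\pm(\kappa)(B_t(x))\le(\kappa,\zeta)-\int\nabla w_\pm\cdot\nabla\zeta\le C\Lambda t^n+C\Lambda^{1/2}t^{n-1}\le C\Lambda^{1/2}t^{n-1}.$$

If $t\ge R/4$, then for either sign

$$\omega_\pm(\kappa)(B_t(x))\le(\kappa,\zeta)+\int w_\pm\Delta\zeta\le C(t^{n/2}+t^{n-2})\le C\Lambda^{1/2}t^{n-1}.$$

The last step uses $1/t\le4\Lambda^{1/2}$, $\Lambda\ge1$ and $n\in\{2,3\}$. $\square$

Our source $k=|h|$ is only square integrable, so we decompose it by size. Define

$$\Theta(\gamma,\delta):=\gamma^{1/3}\big(\delta\log(2+\gamma/\delta)\big)^{2/3},\qquad\Theta(\gamma,0):=0.$$

This function is nondecreasing in each argument and positively homogeneous of degree one.

**Proposition 3.4 (Trace Inequality).** *Let $\|h\|\le1$. If $r\in H^1_0(\Omega)$ satisfies $\|r\|_{L^\infty}+|\Delta r|(\mathbb R^n)\le m$, then*

$$\|r\|+\int|r|\,d\nu\le C\,\Theta(m,\|r\|).$$

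*Proof.* We may assume $r\ne0$. Since $\|r\|\le Cm$, the term $\|r\|$ obeys the asserted bound. For $j\ge0$, put

$$k_j:=\min(k,2^j),\qquad\nu^j:=\omega_+(k_j)\wedge\omega_-(k_j),\qquad e_j:=\|k-k_j\|_{L^1}.$$

Then $\nu^j\le\nu^{j+1}\le\nu$ and $\nu-\nu^j\le\omega_+(k-k_j)+\omega_-(k-k_j)$. By (5), the mass of $\nu-\nu^j$ is at most $2e_j$. Moreover,

$$\sum_{j\ge0}2^je_j\le\int_\Omega k\sum_{j\ge0:\ 2^j<k}2^j\,dx\le2\|k\|^2\le2.\tag{7}$$

Set $\nu_0:=\nu^0$ and $\nu_j:=\nu^j-\nu^{j-1}$ for $j\ge1$. The mass of $\nu_0$ is at most $|\Omega|^{1/2}$, and that of $\nu_j$ is at most $2e_{j-1}$. Thus (7) gives $\sum_j2^j\nu_j(\mathbb R^n)\le C$. Lemma 3.3 gives $\nu_j(B_t(x))\le C2^{j/2}t^{n-1}$.

Apply Lemma A.3 to $\nu_0,\dots,\nu_N$, and use $|r|\le m$ on the remainder $\nu-\nu^N$. By Hölder's inequality for the sum,

$$
\begin{aligned}
\int|r|\,d\nu&\le Cm^{1/3}\|r\|^{2/3}\sum_{j=0}^N\big(2^j\nu_j(\mathbb R^n)\big)^{1/3}+2me_N\\
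&\le Cm^{1/3}\|r\|^{2/3}(N+1)^{2/3}+4m\,2^{-N}.
\end{aligned}
$$

For $N=\lceil\log_2(2+m/\|r\|)\rceil$ the last term is at most $4\|r\|$, and the claim follows. $\square$

### 3.3 The Main Estimate and Its Consequences

**Theorem 3.5 (Comparison with Steepest Descent).** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded and open, and let $u\in L^2(\Omega)$ be any control for* (1). *Let $h_1,h_2$ solve the convex auxiliary problems. There is a constant $C$, depending only on $n$ and $\operatorname{diam}\Omega$, such that*

$$E:=C\,\Theta\big(\|S(u)-y_d\|,\ \|h_1-h_2\|\big)$$

*has the following properties for $i=1,2$.*

1. *$\mathcal J'(u;h)\ge-(h_i,h)-E\|h\|$ for all $h\in L^2(\Omega)$.*
2. *$\|h_i\|\le s(u)\le\|h_i\|+E$.*
3. *Every global solution $\bar h$ of the RAP* (2) *satisfies $\|\bar h-h_i\|^2\le2E\,s(u)$.*

*Proof.* By homogeneity, it suffices to prove assertion 1 for $\|h\|=1$. Let $r=h_1-h_2$. Lemma 3.1 and Proposition 3.2 give, for $i=1,2$,

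$$\mathcal J'(u;h)\ge-(h_i,h)-2\|r\|-\int|r|\,d\nu.$$

By Proposition 2.2, we may apply Proposition 3.4 with $m=C\|g\|$. This proves assertion 1. Assertion 2 follows from it and Proposition 2.2.

For assertion 3, use $\|\bar h\|=s(u)$ and compare the values of (2) at $\bar h$ and $h_i$:

$$\tfrac12\|\bar h\|^2-(h_i,\bar h)-E\,s(u)\le\tfrac12\|\bar h\|^2+\mathcal J'(u;\bar h)\le-\tfrac12\|h_i\|^2.$$

Rearranging gives the claim. $\square$

**Remark 3.6.** If $h_1=h_2$, their common value is the unique solution of the RAP. This happens under strict complementarity, where $V_1=V_2$ and one recovers the direction of [13, Theorem 3.2]. It also happens when $g\ge0$.

**Remark 3.7 (Inexact Projections).** The proof of assertion 1 uses only that $q_1,q_2\in\mathcal P(g^+)$. Any two feasible points of the projection problems therefore give an upper bound for $s(u)$.

**Corollary 3.8 (Guaranteed Descent).** *Suppose that $\|g\|\le M$ and $0<s:=s(u)\le M$. Let $h$ be the longer of $h_1,h_2$. Then $h\ne0$ and*

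$$\frac{-\mathcal J'(u;h)}{\|h\|}\ \ge\ \|h\|\ \ge\ c\,\frac{s^{3/2}}{\log(2+1/s)},$$

*where $c>0$ depends only on $n$, $\operatorname{diam}\Omega$ and $M$.*

*Proof.* The first inequality is in Proposition 2.2. Let $\sigma=\|h\|\le M$. Since $\|h_1-h_2\|\le2\sigma$, Theorem 3.5 gives $\sigma>0$ and

$$s^{3/2}\le C_M\,\sigma\log(2+1/\sigma).$$

The right-hand side is at most $C_M'\sigma^{1/2}$, so $\sigma\ge c_Ms^3$. Hence $\log(2+1/\sigma)\le C_M''\log(2+1/s)$, which we insert into the displayed inequality. $\square$

**Corollary 3.9 (Behavior of Algorithm 1).** *Algorithm 1 stops at $u_\ell$ if and only if $u_\ell$ is B-stationary. If it does not stop and $\inf_\ell\tau_\ell>0$, then $s(u_\ell)\to0$ and*

$$\min_{\ell<N}s(u_\ell)=O\big(N^{-1/3}(\log N)^{2/3}\big).$$

*Proof.* Let $\sigma_\ell$ be the norm of the direction at $u_\ell$. Since $\mathcal J$ decreases, $\|S(u_\ell)-y_d\|\le M:=(2\mathcal J(u_0))^{1/2}$. Thus $\sigma_\ell\le s(u_\ell)\le\sigma_\ell+C\Theta(M,2\sigma_\ell)$, which proves the first claim. The line search gives $\theta\sum_\ell\tau_\ell\sigma_\ell^2\le\mathcal J(u_0)$. Hence $\sigma_\ell\to0$ and $\min_{\ell<N}\sigma_\ell=O(N^{-1/2})$. $\square$

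**Remark 3.10.** Under the same step size assumption, [13, Theorem 2.5] obtains $s(u_\ell)\to0$ by solving every RAP globally. Neither result implies that limit points are B-stationary. For $f=0$, $y_d=1$, $\alpha=\frac12$ and $u_0=-1$, both methods admit unit steps and produce $u_\ell=-2^{-\ell}$. Yet $\mathcal J'(0;1)=-(1,A^{-1}1)<0$.

## 4 Examples

We first show that a single adjoint equation does not suffice in general. We then show that the exponent in Theorem 3.5 is optimal.

**Example 4.1.** Let $w=A^{-1}1$, $u=-w/(2\alpha)$, $f=-u$ and $y_d=-1$. Then $y=0$ and all of $\Omega$ is biactive. The adjoint equation [13, (28)] has the solution $-w$ for every penalty parameter, so it proposes the direction $h=-w/2$. Here $d(h)=0$ and

$$\mathcal J'(u;h)=\|w\|^2/4>0.$$

The sign hypothesis [13, (23)] fails in this example. In contrast, $\xi_1=\xi_2=0$ and $-\alpha u\in\mathcal P(1)$, so $h_1=h_2=0$. This certifies that $u$ is B-stationary.

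**Theorem 4.2 (Optimality of the Exponent).** *Let $\Omega=B_3(0)\subset\mathbb R^n$, $n\in\{2,3\}$, and let $\alpha>0$. There exist $u,g\in C_c^\infty(\Omega)$ and constants $c,C>0$ with the following property. For every sufficiently small $\rho>0$ there are $f,y_d\in C^\infty(\overline\Omega)$, bounded in $L^\infty(\Omega)$ independently of $\rho$, such that $S(u)-y_d=g$ and*

$$s(u)\ge c\rho,\qquad h_2=0,\qquad\|h_1\|\le C\rho^{3/2},\qquad\mathcal J'(u;h_1)\ge-C\rho^{3/2}\|h_1\|.$$

*Hence the exponent $2/3$ in* (3) *cannot be increased. The exponent $3/2$ in Corollary 3.8 cannot be decreased, even for the true slope along the computed direction.*

*Proof.* We first treat a relaxed problem with three semipermeable spheres at distances of order $\rho$. We then approximate it by genuine biactive sets.

*Step 1: The data.* Let $z=\log|x|$ if $n=2$, and $z=1-1/|x|$ if $n=3$. Let $\Sigma_t$ be surface measure on $\{z=t\}$ weighted by $|\nabla z|$. Its mass $\varkappa$ is independent of $t$, and $\Delta(z-t)^+=\Sigma_t$ away from the origin.

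Fix $\chi\in C_c^\infty(\{|z|<\frac12\})$ with $\chi=1$ on $\{|z|\le\frac14\}$, and let $T=\{\frac14\le|z|\le\frac12\}$. Suppose that $F$ is continuous and piecewise affine, has its breakpoints in $[-\frac18,\frac18]$, and satisfies $|F|,|F'|\le14$ on $[-\frac12,\frac12]$. Then

$$\Delta(\chi F(z))=\sum_t\big(F'(t+)-F'(t-)\big)\Sigma_t+e_F,\qquad|e_F|\le M\mathbf 1_T,\tag{8}$$

where $M$ is independent of $F$.

Choose $p\in C_c^\infty(\Omega)$ with $p=-z$ on $\{|z|\le\frac18\}$ and $p=-M|x|^2$ near $T$. Set $u=p/\alpha$ and $g=\Delta p$. Then $Ap=-g$, and $g^-\ge M$ on $T$. For $0<\rho\le1/24$, define

$$\mu:=\rho^{-1}\big(\tfrac14\Sigma_{-\rho}+\Sigma_\rho+\Sigma_{3\rho}\big).$$

*Step 2: The relaxed problem.* Let $\hat d=\hat d(h)$ minimize $\frac12\|\nabla v\|^2+\frac12\int(v^-)^2d\mu-(h,v)$ over $H^1_0(\Omega)$. Its Euler equation is the first equation below, and we define $\hat\xi\in H^1_0(\Omega)$ by the second:

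$$A\hat d-\hat d^{\,-}\mu=h,\qquad A\hat\xi+\hat\xi\mu=g^-.\tag{9}$$

The counterparts of $\mathcal J'(u;h)$ and $\Phi_1(h)$ are

$$\hat\varphi(h):=(p,h)+(g,\hat d),\qquad\hat\Phi(h):=(p-\hat\xi,h)+(g^+,\hat d).$$

Test the first equation in (9) with $p$ and $\hat\xi$, and the second with $\hat d$. This gives

$$\hat\varphi(h)=\int z\,\hat d^{\,-}d\mu,\qquad\hat\Phi(h)-\hat\varphi(h)=\int\hat\xi\,\hat d^{\,+}d\mu.\tag{10}$$

*Step 3: A direction with slope of order $\rho$.* Let $D(z)=z-\rho-\frac12(z+\rho)^-$. Its values on the three spheres are $-2\rho$, $0$ and $2\rho$, and its slope jumps by $-\frac12$ at $-\rho$. By (8), the singular terms in $A(\chi D)-(\chi D)^-\mu$ cancel. Hence $\chi D=\hat d(h^*)$ for $h^*=-e_D$, and

$$\|h^*\|\le M|T|^{1/2},\qquad\hat\varphi(h^*)=-\varkappa\rho/2.\tag{11}$$

*Step 4: A lower bound for $\hat\varphi+\hat\Phi$.* The function

$$\psi(z)=2\rho+\tfrac12(z+\rho)^++3(z-\rho)^++10(z-3\rho)^+$$

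has the values $2\rho$, $3\rho$ and $10\rho$ on the three spheres. By (8), $A(\chi\psi)+\chi\psi\mu=-e_\psi\le g^-$. The comparison principle gives $\hat\xi\ge\chi\psi$, so $\hat\xi\ge2\rho$ on the spheres.

Next consider the tent function

$$w=\tfrac14\big[(z+\rho)^+-2(z-\rho)^++(z-3\rho)^+\big].$$

It is supported in $\{-\rho\le z\le3\rho\}$ and has the values $0$, $\rho/2$ and $0$ on the spheres. Thus $\|w\|\le C\rho^{3/2}$.

For arbitrary $h$, let $a_1,a_2,a_3$ be the integrals of $\hat d^{\,+}$ against $\Sigma_{-\rho},\Sigma_\rho,\Sigma_{3\rho}$. Let $b_1,b_2,b_3$ be those of $\hat d^{\,-}$. From (10), and from (9) tested with $w$,

$$
\begin{aligned}
\hat\varphi(h)&=-\tfrac14b_1+b_2+3b_3,\\
\tfrac12\big(\hat\Phi(h)-\hat\varphi(h)\big)&\ge\tfrac14a_1+a_2+a_3,\\
(w,h)&=-\tfrac14(a_1-b_1)+\tfrac12(a_2-b_2)-\tfrac14(a_3-b_3)-\tfrac12b_2.
\end{aligned}
$$

The right-hand sides sum to $\frac32a_2+\frac34a_3+\frac{13}4b_3\ge0$. Consequently,

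$$\hat\varphi(h)+\hat\Phi(h)\ge-C\rho^{3/2}\|h\|\qquad\forall h\in L^2(\Omega).\tag{12}$$

*Step 5: Realization by an obstacle problem.* The finite measure $\mu$ vanishes on sets of zero capacity. By the density theorem for relaxed Dirichlet problems ([9, Theorem 4.16]; see [8] for an explicit construction), there are open sets $\Omega_j\subset\Omega$ such that the energies $\|\nabla v\|^2$ on $H^1_0(\Omega_j)$ $\Gamma$-converge in $L^2(\Omega)$ to $\|\nabla v\|^2+\int v^2d\mu$ on $H^1_0(\Omega)$.

Choose $0\le y_j\in C^\infty(\mathbb R^n)$ with $\{y_j>0\}=\Omega_j$ and $\|y_j\|_{C^2}\le1$. Set $f=-\Delta y_j-u$ and $y_d=y_j-g$. Then $S(u)=y_j$, and the multiplier vanishes. Hence

$$V_1=H^1_0(\Omega_j),\qquad V_2=H^1_0(\Omega),\qquad\mathcal K=\mathcal K_j:=\{v\in H^1_0(\Omega)\mid v^-\in H^1_0(\Omega_j)\}.$$

Since $\xi_2-\alpha u=A^{-1}g^+\in\mathcal P(g^+)$, we have $h_2=0$.

The energies $\|\nabla v\|^2$ on $\mathcal K_j$ $\Gamma$-converge to $\|\nabla v\|^2+\int(v^-)^2d\mu$. For the lower bound, treat positive and negative parts separately. For the upper bound, use $v^+-v_j\in\mathcal K_j$, where $v_j\in H^1_0(\Omega_j)$ is a recovery sequence for $v^-$. The mixed term tends to zero because $v_j\rightharpoonup v^-$ in $H^1_0(\Omega)$.

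All these energies are equicoercive, so their minimizers converge. Thus $\xi_1\to\hat\xi$ in $L^2(\Omega)$ as $j\to\infty$. Likewise, whenever $h^j\rightharpoonup h$ in $L^2(\Omega)$, the solutions of (4) with data $\mathcal K_j$ and $h^j$ converge to $\hat d(h)$ in $L^2(\Omega)$. Since $\hat\varphi$ and $\hat\Phi$ are weakly sequentially continuous, it follows that $\mathcal J'(u;\cdot)\to\hat\varphi$ and $\Phi_1\to\hat\Phi$ uniformly on the unit ball.

Fix $j$ such that both errors are at most $\rho^{3/2}$. For small $\rho$, (11) gives $s(u)\ge c\rho$, and (12) gives

$$\mathcal J'(u;h_1)+\Phi_1(h_1)\ge-C\rho^{3/2}\|h_1\|.$$

Each term on the left is at most $-\|h_1\|^2$ by Proposition 2.2. Both remaining assertions follow. $\square$

### 4.1 Conclusions and Outlook

For problem (1), two convex programs provide a descent direction at every control that is not B-stationary, together with a two-sided bound for the steepest slope. No regularity of the active sets is needed. The worst-case loss is a power $3/2$, up to a logarithm. In Theorem 4.2, the missed direction produces a state derivative that changes sign inside a thin biactive layer.

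We do not know whether the logarithm in (3) is necessary; it enters only through the decomposition in Proposition 3.4. Theorem 4.2 concerns these two programs and does not exclude better guarantees for other methods. Control constraints, controls on subdomains, variable coefficients and discretizations are not covered.

## A Appendix

A nonnegative element of $H^{-1}(\mathbb R^n)$ with compact support is a finite measure that vanishes on sets of zero capacity. It acts on $H^1(\mathbb R^n)$ by integration of quasi-continuous representatives; see [4, Section 6.4.3]. The following subsolution property is standard.

**Lemma A.1.** *Let $0\le k\in L^2(\Omega)$ and $0\le w\in H^1_0(\Omega)$. Suppose that $\langle Aw,v\rangle\le(k,v)$ for all $v=\min(w/\varepsilon,\zeta)$ with $\varepsilon>0$ and $0\le\zeta\in C_c^\infty(\mathbb R^n)$. Then $\Delta w+k$ is a nonnegative measure on $\mathbb R^n$ of mass $\|k\|_{L^1}$, and $w\le C\|k\|$.*

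*Proof.* The hypothesis implies

$$\int_{\{w>\varepsilon\zeta\}}\nabla w\cdot\nabla\zeta\le\langle Aw,v\rangle\le(k,\zeta).$$

Letting $\varepsilon\downarrow0$ gives $\Delta w+k\ge0$. Testing with a function equal to one near $\overline\Omega$ gives the mass. By the weak maximum principle, $w\le A^{-1}k$. Finally, $A^{-1}k\le C\|k\|$, because the Newtonian kernel is locally square integrable for $n\le3$. $\square$

We next state the theorem of Caffarelli, Jerison and Kenig [5], in the form without continuity assumptions proved by Velichkov [21]. Put $I(v,\varrho):=\int_{B_\varrho}|\nabla v|^2|x|^{2-n}dx$. If $v_\pm\in H^1(B_1)$ are nonnegative, $\Delta v_\pm\ge-1$, and $v_+v_-=0$ almost everywhere, then

$$\varrho^{-4}I(v_+,\varrho)\,I(v_-,\varrho)\le C_n\big(1+I(v_+,1)+I(v_-,1)\big)^2,\qquad0<\varrho<\tfrac12.\tag{13}$$

**Lemma A.2.** *Let $v_\pm\in H^1(B_2)$ satisfy $0\le v_\pm\le L$, $\Delta v_\pm\ge-1$ and $v_+v_-=0$. Then*

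$$\min_\pm\int_{B_\varrho}|\nabla v_\pm|^2\le C(n,L)\,\varrho^n,\qquad0<\varrho<\tfrac12.$$

*Proof.* For $v=v_\pm$ one has $2|\nabla v|^2\le\Delta(v^2)+2v$ in distributions. Test with $\zeta\,(|x|^2+\varepsilon)^{(2-n)/2}$, where $0\le\zeta\in C_c^\infty(B_2)$ equals one on $B_1$. This function is superharmonic in $B_1$, and its Laplacian outside $B_1$ is bounded uniformly in $\varepsilon\le1$. Letting $\varepsilon\downarrow0$ gives $I(v,1)\le C(n,L)$. Now use (13) and $\int_{B_\varrho}|\nabla v|^2\le\varrho^{n-2}I(v,\varrho)$. $\square$

The last lemma is proved by balancing a near and a far contribution, in the manner of Hedberg [11].

**Lemma A.3.** *Let $r\in H^1(\mathbb R^n)$ have compact support and satisfy $|\Delta r|(\mathbb R^n)\le m$. Let $\eta$ be a finite nonnegative measure that vanishes on sets of zero capacity and satisfies $\eta(B_t(x))\le\beta t^{n-1}$ for all $x$ and $t$. Then*

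$$\int|r|\,d\eta\le C\big(m\,\beta^2\,\eta(\mathbb R^n)\big)^{1/3}\|r\|^{2/3}.$$

*Proof.* Mollification increases neither $\|r\|_{L^2(\mathbb R^n)}$ nor $|\Delta r|(\mathbb R^n)$, and a sequence of mollifications converges quasi-everywhere. By Fatou's lemma we may therefore assume that $r$ is smooth. Differentiating spherical means gives, for every $t>0$,

$$|r(x)|\le Ct^{-n}\int_{B_t(x)}|r|+C\int_0^t\tau^{1-n}\int_{B_\tau(x)}|\Delta r|\ d\tau.$$

Integrate against $\eta$ and apply Fubini's theorem. The second term contributes at most $C\beta mt$. For the first, use the Cauchy–Schwarz inequality and

$$\int_{\mathbb R^n}\eta(B_t(x))^2dx\le C\beta t^{2n-1}\eta(\mathbb R^n).$$

We obtain

$$\int|r|\,d\eta\le C\|r\|\big(\beta\,\eta(\mathbb R^n)/t\big)^{1/2}+C\beta mt.$$

Minimizing over $t>0$ gives the result. $\square$
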